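# A Weak-to-Strong Principle for Viscosity Approximation: Fixed-Coefficient Schemes with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit schemes with constant real coefficients, finite memory and nonnegative net weights for finding a common zero of inverse-strongly monotone mappings in Hilbert spaces. A mapping may be evaluated several times per step, and no Fejér monotonicity is assumed. The data range over all families that have a common zero and whose constants strictly exceed prescribed bounds. We prove that the residuals of such a scheme tend to zero for all data if and only if its viscosity version converges strongly for all data and all $\alpha_n\ge0$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Both properties are equivalent to the absence of stalled orbits, and to a frequency inequality with finitely many multipliers. We apply the theorem to variational inequalities and fixed points, obtaining strong convergence for a method with constant inertia and the exact step-size range of a reflected viscosity method.

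## 1. Introduction

Many convex problems ask for a distinguished point of a set that is known only through operators. Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the metric projection. We write $\operatorname{Fix}(S)$ for the fixed point set of a nonexpansive mapping $S$. A mapping $B$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$$
for all $x,y$. The set of $x\in C$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in C$ is denoted by $VI(C,B)$.

Given a nonempty closed convex set $\Omega$, such as $\operatorname{Fix}(S)\cap VI(C,B)$, and a Lipschitz, strongly monotone mapping $F$, one seeks the unique $q\in\Omega$ with
$$\langle Fq,p-q\rangle\ge0\qquad\forall p\in\Omega. \tag{1.1}$$
The usual choice is $F=A-\gamma f$. Here $A$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, $f$ is a contraction with coefficient $\alpha$, and $0<\gamma<\bar\gamma/\alpha$.

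Following Halpern [1], Moudafi [2] and Yamada [3], Marino and Xu [4] solved (1.1) on $\operatorname{Fix}(S)$ in 2006 by the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n. \tag{1.2}$$
For $\operatorname{Fix}(S)\cap VI(C,B)$, Takahashi and Toyoda [5] gave a weakly convergent method, and Iiduka and Takahashi [6] a strongly convergent one. In 2009, Klin-eam and Suantai [7] combined these lines of work in the scheme
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)SP_C(x_n-\lambda_nBx_n)\big). \tag{1.3}$$
Their strong convergence theorem assumes, among other things, that both parameter sequences have bounded variation and that
$$\alpha_n\ge0,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.4}$$

This construction has been repeated for many other iterations: a viscosity term is inserted, and convergence is proved anew. We ask whether the new proof is needed. *Does the mere fact that a scheme converges imply that its viscosity version converges strongly?*

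The general principles known to us assume more than convergence. That of Bauschke and Combettes [8] concerns Fejér-monotone methods and uses Haugazeau's projections. The viscosity theorems of Maingé [9] and of Aoyama and Kohsaka [10] require quasi-nonexpansive steps. Chen [11] recently unified anchored methods through Tikhonov regularization of the operator. Schemes with inertia or reflection are usually not Fejér monotone, and a common remedy is to force the inertial term to be $o(\alpha_n)$.

The closest work in method comes from control theory. Algorithms are represented as linear systems in feedback with operators in [12, 13], and the multipliers used below are of O'Shea–Zames–Falb type [14]. Goujaud, Dieuleveut and Taylor [15] found numerically that Lyapunov functions and cycles account for nearly all parameters of several methods, and asked whether divergence forces cycles. Kharitenko and Scherer [16] proved that the multiplier test is exact, when the dimension is unrestricted, for a *stable* linear system with one cyclically monotone nonlinearity. We borrow their duality argument on roots of unity. In our setting the linear system has a pole on the unit circle, there are several operators with repeated evaluations, and the multiplier given by duality may be degenerate. Lemma 2.3 deals with these difficulties.

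This paper has two aims. The first is to answer the question affirmatively, with a converse, for every explicit finite-memory scheme with constant coefficients and nonnegative weights (Theorem 3.1). The data are inverse-strongly monotone mappings with a common zero, whose constants range over an open region. The second aim is to apply this theorem to the problem of [7].

Openness corresponds to the customary strict inequalities on step sizes, and we make no claim on the boundary. In particular, (1.3) with an unrelaxed $S$ is a boundary case, where (1.4) alone does not suffice [17]. Thus we do not reprove the theorem of [7] itself.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The first lemma is the Kirszbraun–Valentine extension theorem, applied to the nonexpansive mapping $s+\beta g\mapsto s-\beta g$.

**Lemma 2.1** (see [18]). *Let $\beta>0$, and let $\Gamma\subset H\times H$ be nonempty with $\langle g-g',s-s'\rangle\ge0$ for all $(s,g),(s',g')\in\Gamma$. Then there is a $\beta$-inverse-strongly monotone $G:H\to H$ such that $G(s+\beta g)=g$ for all $(s,g)\in\Gamma$.*

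**Lemma 2.2** (see [18]). *(i) If $G:H\to H$ is inverse-strongly monotone, then $G^{-1}0$ is closed and convex. Moreover, $x_n\rightharpoonup p$ and $Gx_n\to0$ imply $Gp=0$.*

*(ii) Suppose that $\|x_n-p\|$ converges for each $p$ in a nonempty set $\Omega$ containing all weak cluster points of $\{x_n\}$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Schemes.** Fix $\beta_1,\dots,\beta_T>0$. *Admissible data* consist of a real Hilbert space $H$ and mappings $G_1,\dots,G_T:H\to H$ such that each $G_t$ is inverse-strongly monotone with a constant strictly larger than $\beta_t$, and
$$\Omega=\bigcap_tG_t^{-1}0\ne\emptyset .$$
Recall that $I-S$ and $I-P_C$ are inverse-strongly monotone with constants $1/2$ and $1$. Variational inequalities are brought into this form in Section 4.

A *scheme* makes $m$ *calls* per step. Call $a$ evaluates $G_{t(a)}$, and every mapping is called at least once. The *orbits* of the scheme are the sequences given, from arbitrary $x_0\in H$ and $u_0\in H^r$, by
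$$\begin{aligned}
y_n&=\mathbf 1x_n+Yu_n+Zg_n, &\qquad g_n^a&=G_{t(a)}y_n^a\quad(1\le a\le m),\\
u_{n+1}&=Uu_n+Vg_n, & x_{n+1}&=x_n-w\cdot g_n .
\end{aligned} \tag{2.1}$$
Here $\mathbf 1=(1,\dots,1)^{\mathsf T}$ and $w\cdot g=\sum_aw_ag^a$. The matrices $U,V,Y,Z$ are real, $Z$ is strictly lower triangular, and $U$ has spectral radius less than $1$. **We always assume that the weights satisfy $w_a\ge0$ and $w\ne0$.** No other coefficient is restricted in sign.

Apart from this sign condition, (2.1) is a normal form. Consider any explicit recursion
$$z_{n+1}=\mathsf Az_n+\mathsf Bg_n,\qquad y_n=\mathsf Cz_n+Zg_n$$
in which the rows of $\mathsf A$ and $\mathsf C$ sum to $1$. If all coordinates of $z_n$ tend to a common limit when every $G_t$ is zero, then $\mathsf A^n\to\mathbf 1\ell^{\mathsf T}$ for some $\ell$. The substitution $x_n=\ell\cdot z_n$, $u_n=z_n-\mathbf 1x_n$ then gives (2.1), with $U=\mathsf A-\mathbf 1\ell^{\mathsf T}$ and $w=-\mathsf B^{\mathsf T}\ell$.

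The weights are nonnegative for schemes built from compositions and convex combinations of mappings $I-cG_t$ with $c>0$, such as those of Mann and Ishikawa. The same holds for the extragradient step, where $w=(0,\lambda)$, and for the inertial and reflected schemes below.

An orbit is *stalled* if $\{x_n\}$ is periodic, possibly constant, and $\|g_n\|$ is a positive constant.

Let $F:H\to H$ be Lipschitz and strongly monotone, and let $\{\alpha_n\}$ satisfy (1.4). A *viscosity orbit* is a sequence satisfying
$$\begin{aligned}
y_n&=\mathbf 1x_n+Yu_n+Zg_n+\varepsilon_n, &\qquad g_n^a&=G_{t(a)}y_n^a,\\
u_{n+1}&=Uu_n+Vg_n+\varepsilon_n', & x_{n+1}&=x_n-w\cdot g_n-\alpha_n(Fx_n+\varepsilon_n''),
\end{aligned} \tag{2.2}$$
where, with $\rho_n=\|u_n\|+\|g_n\|$ and some constant $M$,
$$\|\varepsilon_n\|+\|\varepsilon_n'\|\le M\alpha_n(\rho_n+\|Fx_n\|),\qquad \|\varepsilon_n''\|\le M(\rho_n+\alpha_n\|Fx_n\|). \tag{2.3}$$
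The basic case is $\varepsilon_n=\varepsilon_n'=\varepsilon_n''=0$. The extra terms allow the viscosity term to be evaluated at intermediate points and inserted before later calls, as in (1.3). Below, $M$ denotes constants that may change from line to line.

**Symbols.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\zeta=e^{i\omega}$. For a matrix $X$ put $\operatorname{Re}X=(X+X^*)/2$, and let $E_{ab}$ be the matrix units. A *symbol* of size $m$ consists of an equivalence relation $\sim$ on $\{1,\dots,m\}$, a nonzero vector $w\ge0$, and a function
$$\Theta(\omega)=\frac{\mathbf 1w^{\mathsf T}}{\zeta-1}+R(\omega)\qquad(\omega\ne0), \tag{2.4}$$
where $R$ is continuous on $\mathbb T$ and $R(0)$ is real. Equivalently,
$$\Theta=-i\chi\,\mathbf 1w^{\mathsf T}+R_1,\qquad \chi(\omega)=\tfrac12\cot\tfrac\omega2,\qquad R_1=R-\tfrac12\mathbf 1w^{\mathsf T}.$$

For the symbol of the scheme (2.1), $a\sim b$ means $t(a)=t(b)$, and
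$$R=\operatorname{diag}(\beta_{t(a)})-Z-Y(\zeta I-U)^{-1}V .$$
To see its meaning, let $\omega\ne0$ and $\xi\in\mathbb C^m$. The linear equations in (2.1) have the solution
$$g_n=\zeta^n\xi,\qquad x_n=-\frac{\zeta^n\,w\cdot\xi}{\zeta-1},\qquad u_n=\zeta^n(\zeta I-U)^{-1}V\xi, \tag{2.5}$$
and for this solution $y_n-\operatorname{diag}(\beta_{t(a)})g_n=-\zeta^n\Theta\xi$.

An *edge* is a triple $e=(a,b,k)$, where $a\sim b$, $k\ge0$ is an integer, and $(a,k)\ne(b,0)$. It compares call $a$ with call $b$ made $k$ steps earlier. Put
$$\Delta_e=E_{aa}+E_{bb}-\zeta^{-k}E_{ab}-\zeta^kE_{ba},$$
so that $\xi^*\Delta_e\xi=|\zeta^k\xi_a-\xi_b|^2$, and define
$$Q_a=\operatorname{Re}(E_{aa}\Theta),\qquad Q_e=\operatorname{Re}(\Delta_e\Theta),\qquad Q=\sum_aw_aQ_a=\operatorname{Re}(\operatorname{diag}(w)R_1).$$
The last equality holds because $i\chi ww^{\mathsf T}$ is skew-Hermitian. Also,
$$\xi^*Q_e\xi=\operatorname{Re}\Big[\overline{(\zeta^k\xi_a-\xi_b)}\,\frac{\zeta^k-1}{\zeta-1}\,w\cdot\xi\Big]+\operatorname{Re}(\xi^*\Delta_eR\xi). \tag{2.6}$$
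Hence $Q$ and each $Q_e$ extend continuously to $\mathbb T$.

A *cycle* of the symbol is a nonempty finite family of pairs $(\omega_j,\xi_j)$, where $\omega_j\in\mathbb T\setminus\{0\}$ is a rational multiple of $2\pi$ and $\xi_j\ne0$, such that for all $a$ and $e$
$$\sum_j\xi_j^*Q_a(\omega_j)\xi_j\le0,\qquad \sum_j\xi_j^*Q_e(\omega_j)\xi_j\le0 .$$

For a finite positive semidefinite matrix measure $\mu$ on $\mathbb T$, we write $d\mu=X\,d\nu$ with $\nu=\operatorname{tr}\mu$, and $\Phi[\mu]=\int\operatorname{tr}(\Phi X)\,d\nu$.

The next lemma is the main step of the paper. Its third step, which merges calls, is analogous to the reduction of Runge–Kutta methods in [19].

**Lemma 2.3.** *Suppose that a symbol has no cycle. Let $\sigma>0$, and let $\mu$ be a finite positive semidefinite matrix measure such that $(Q_e+\sigma\Delta_e)[\mu]\le0$ for every edge $e$. Then $Q[\mu]\ge0$.*

*Proof.* We use induction on the size, and assume the lemma for all sizes smaller than $m$.

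*Step 1. A summable multiplier.* Fix $N\ge1$, and let $\Gamma_N$ be the set of nonzero multiples of $2\pi/(2N+1)$ in $\mathbb T$. On $\Gamma_N$, each $\Delta_e$ either vanishes or equals $\Delta_{e'}$ for an edge $e'$ with $k\le N$.

The families $(X_\omega)_{\omega\in\Gamma_N}$ of positive semidefinite matrices with total trace $1$ form a compact convex set. Since there is no cycle, the finitely many functionals $\sum_\omega\operatorname{tr}(Q_aX_\omega)$ and $\sum_\omega\operatorname{tr}(Q_eX_\omega)$, $k\le N$, are never all nonpositive on this set. Separation gives numbers $d_a^N,c_e^N\ge0$ with total sum $1$ such that
$$L_N=\operatorname{diag}(d^N)+\sum_{e:\,k\le N}c_e^N\Delta_e$$
satisfies $\operatorname{Re}(L_N\Theta)\succeq0$ on $\Gamma_N$.

The diagonal matrices $D^N=\operatorname{diag}(d^N)+\sum c_e^N(E_{aa}+E_{bb})$ have trace in $[1,2]$. Along a subsequence, $D^N\to D$ and $c_e^N\to c_e$ for every $e$. Define $d$ by
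$$\operatorname{diag}(d)=D-\sum_e c_e(E_{aa}+E_{bb}).$$
Fatou's lemma gives $d\ge0$ and $\sum c_e\le1$, and $d$ and $c$ are not both zero. Put $L=\operatorname{diag}(d)+\sum c_e\Delta_e$.

The $L_N$ are uniformly bounded trigonometric polynomials of degree at most $N$, and each of their Fourier coefficients tends to that of $L$. Therefore
$$\frac1{2N+1}\sum_{\omega\in\Gamma_N\cup\{0\}}\varphi(\omega)L_N(\omega)\to\frac1{2\pi}\int_{\mathbb T}\varphi L\,d\omega$$
for trigonometric polynomials $\varphi$, and hence for all continuous $\varphi$. Apply this to the entries of $\Theta$, multiplied by a nonnegative continuous function that vanishes near $0$. By continuity we obtain
$$\operatorname{Re}(L\Theta)\succeq0\qquad\text{for all }\omega\ne0. \tag{2.7}$$

Divide (2.7) by $|\chi|$ and let $\omega\to0^\pm$. Since $L(0)\mathbf 1=d$, we get $\operatorname{Re}(i\,dw^{\mathsf T})=0$. Thus $d=c_0w$ for some $c_0\ge0$, and (2.7) reads
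$$c_0Q+\sum_e c_eQ_e\succeq0\qquad(\omega\ne0).$$

*Step 2. Integration against $\mu$.* The last series need not converge uniformly near $0$, so we first smooth $\mu$. For $0<\vartheta<1$, let $\mu_\vartheta$ be the convolution of $\mu$ with the Poisson kernel. It has a smooth positive semidefinite density, its $l$th Fourier coefficient is $\vartheta^{|l|}$ times that of $\mu$, and $\mu_\vartheta\to\mu$ weak-\* as $\vartheta\to1$.

Put $\psi_a(l)=\operatorname{Re}\int\zeta^l(w^{\mathsf T}X)_a\,d\nu$, which is bounded in $l$. By (2.6), uniformly in $e=(a,b,k)$ and $\vartheta$,
$$Q_e[\mu]=\sum_{l=1}^k\big(\psi_a(-l)-\psi_b(l-1)\big)+O(1),$$
$$Q_e[\mu_\vartheta]=\sum_{l=1}^k\vartheta^l\big(\psi_a(-l)-\psi_b(l-1)\big)-(1-\vartheta)\sum_{l=1}^k\vartheta^{l-1}\psi_b(l-1)+O(1).$$
The sums in the first line are bounded above by hypothesis. Summation by parts in the second line then gives
$$\sup_{e,\vartheta}Q_e[\mu_\vartheta]<\infty. \tag{2.8}$$

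For smooth $\varphi$, the integrals $\int_{\eta<|\omega|\le\pi}\chi\zeta^l\varphi\,d\omega$ are bounded uniformly in $l$ and $\eta$. Indeed, $\chi\varphi-\varphi(0)/\omega$ is bounded, and so are the integrals $\int_\eta^\pi\omega^{-1}\sin(l\omega)\,d\omega$. For fixed $\vartheta$, the integrals of $Q_e$ against $\mu_\vartheta$ over $\eta<|\omega|\le\pi$ are therefore bounded uniformly in $e$ and $\eta$.

We integrate (2.7) over this set term by term and let $\eta\to0$. Dominated convergence for the series gives
$$c_0Q[\mu_\vartheta]+\sum_e c_eQ_e[\mu_\vartheta]\ge0.$$
Now let $\vartheta\to1$. By (2.8) and Fatou's lemma,
$$0\le c_0Q[\mu]+\sum_ec_eQ_e[\mu]\le c_0Q[\mu]-\sigma\sum_ec_e\Delta_e[\mu].$$
This proves the lemma if $c_0>0$.

From now on let $c_0=0$. Then $L[\mu]=0$, so the range of $X(\omega)$ lies in $\ker L(\omega)$ for $\nu$-almost every $\omega$. Furthermore,
$$\Theta(\omega)\ker L(\omega)\subset\ker L(\omega)\qquad(\omega\ne0). \tag{2.9}$$
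Indeed, $L\xi=0$ gives $\xi^*\operatorname{Re}(L\Theta)\xi=0$. By (2.7), $\operatorname{Re}(L\Theta)\xi=0$, and so $L\Theta\xi=0$.

To describe the kernel, form a graph on $\{1,\dots,m\}\times\mathbb Z$ by joining $(a,n+k)$ to $(b,n)$ whenever $c_{(a,b,k)}>0$. Call the components of its projection onto $\{1,\dots,m\}$ *blocks*. The matrix $L$ is block diagonal, with blocks $L_J$.

In each block $J$ choose a root $a_J$ and integers $\tau_a$, with $\tau_{a_J}=0$, such that $(a,\tau_a)$ is connected to $(a_J,0)$. The integers $n$ for which $(a_J,n)$ is connected to $(a_J,0)$ form a group $p_J\mathbb Z$, where $p_J\ge0$. Every edge in $J$ with $c_e>0$ satisfies
$$k+\tau_b-\tau_a\in p_J\mathbb Z. \tag{2.10}$$
A vector $\xi$ lies in $\ker L(\omega)$ exactly when $(a,n)\mapsto\zeta^n\xi_a$ is constant on the components of the graph. Thus $\ker L_J(\omega)$ is spanned by $v_J(\omega)=(\zeta^{-\tau_a})_{a\in J}$ if $\zeta^{p_J}=1$, and is trivial otherwise. Vectors indexed by $J$ are extended by zero, and we put $\tilde w_J=\sum_{a\in J}w_a$.

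*Step 3. The case where every $p_J$ is zero.* Some $c_e$ is positive, and by (2.10) this edge has $a\ne b$. So there are fewer than $m$ blocks.

Let $P(\omega)$ be the matrix with columns $v_J(\omega)$. By (2.9), $\Theta P=P\tilde\Theta$, where $\tilde\Theta$ consists of the rows of $\Theta P$ indexed by the roots. The function $(\zeta^{-\tau}-1)/(\zeta-1)$ extends continuously to $\omega=0$ with a real value. Hence $\tilde\Theta$ is a symbol with weights $\tilde w$ and the relation inherited from $\sim$. We mark its forms with a tilde.

We have $P^*Q_aP=\tilde Q_J$ for $a\in J$, and hence $P^*QP=\tilde Q$. For each edge $e$, the pair $(P^*\Delta_eP,P^*Q_eP)$ is either zero or equal to $(\tilde\Delta_{\tilde e},\tilde Q_{\tilde e})$ for an edge $\tilde e$. Every $\tilde e$ arises in this way from an edge between roots. The identities for $Q$ and $Q_e$ extend to $\omega=0$ by continuity.

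Consequently, $P$ would map a cycle of $\tilde\Theta$ to a cycle of $\Theta$, so $\tilde\Theta$ has none. Also $d\mu=P\,d\tilde\mu\,P^*$ for a positive semidefinite measure $\tilde\mu$, which satisfies the hypothesis of the lemma. By induction, $Q[\mu]=\tilde Q[\tilde\mu]\ge0$.

*Step 4. The case where some $p_J$ is positive.* It is enough to prove that
$$\xi^*Q(\omega_0)\xi\ge0\qquad\text{for all }\omega_0\in\mathbb T,\ \xi\in\ker L(\omega_0). \tag{2.11}$$

First, $p_J=0$ implies $\tilde w_J=0$. Indeed, every coordinate of $\Theta v_J$ equals $\tilde w_J/(\zeta-1)+O(1)$. For small $\omega\ne0$, (2.9) forces the coordinates in any block $J'$ with $p_{J'}>0$ to vanish.

Choose probability vectors $\pi_J$ on $J$ with $w|_J=\tilde w_J\pi_J$. For small $\omega>0$, define $h_J$ and $\ell_J$ as follows.

- If $p_J=0$, put $h_J=v_J(\omega)$ and $\ell_J=0$.
- If $p_J>0$, then $L_J(\omega)\succ0$. Let $h_J$ minimize $h^*L_J(\omega)h$ subject to $\pi_J\cdot h=1$, and let $\ell_J>0$ be the minimum.

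In both cases,
$$L(\omega)h_J=\ell_J\pi_J,\qquad w\cdot h_J=\tilde w_J,\qquad h_J\to\mathbf 1_J\ \text{ as }\omega\to0^+. \tag{2.12}$$
To check the limit when $p_J>0$, note that $\ell_J\le\mathbf 1_J^{\mathsf T}L_J(\omega)\mathbf 1_J\to0$ and $L_J(0)+\pi_J\pi_J^{\mathsf T}\succ0$. So $h_J$ stays bounded. Its limit points lie in $\ker L_J(0)=\mathbb C\mathbf 1_J$ and satisfy $\pi_J\cdot h=1$.

Let $\Lambda=\sum_J\ell_J>0$, and let $\omega\to0^+$ along a sequence on which each $\ell_J/\Lambda$ has a limit $\bar\ell_J$. Testing (2.7) on $h=\sum\eta_Jh_J$, with complex $\eta_J$, gives
$$0\le\chi(\omega)\operatorname{Im}\Big[\Big(\sum_J\frac{\ell_J}\Lambda\bar\eta_J\Big)\,\tilde w\cdot\eta\Big]+\operatorname{Re}\sum_J\frac{\ell_J}\Lambda\bar\eta_J\,\pi_J\cdot R_1(\omega)h. \tag{2.13}$$
Since $\chi\to+\infty$, we get $\operatorname{Im}[(\bar\ell\cdot\bar\eta)(\tilde w\cdot\eta)]\ge0$ for all $\eta$. Replacing $\eta$ by $\bar\eta$ shows that equality holds, so $\bar\ell$ is proportional to $\tilde w$. Hence
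$$\Lambda^{-1}\ell_J\pi_J\to w|_J/\|w\|_1. \tag{2.14}$$

For real $\eta$, the first term of (2.13) is zero. In the limit we get $\xi^{\mathsf T}Q(0)\xi\ge0$ for $\xi=\sum\eta_J\mathbf 1_J$. As $Q(0)$ is real and symmetric, (2.11) follows for $\omega_0=0$.

Finally, let $\zeta_0=e^{i\omega_0}\ne1$ and $\xi=\sum\eta_Jv_J(\omega_0)$, the sum being over the blocks with $\zeta_0^{p_J}=1$. Put $O=\operatorname{diag}(\zeta_0^{-\tau_a})$. By (2.10), $L(\omega_0+\omega)=OL(\omega)O^*$ on these blocks. For $h=O\sum\eta_Jh_J$, (2.12) and (2.14) give
$$h\to\xi,\qquad \Lambda^{-1}L(\omega_0+\omega)h\to\operatorname{diag}(w)\xi/\|w\|_1 .$$
Test (2.7) at $\omega_0+\omega$ on $h$, divide by $\Lambda$, and pass to the limit. This yields (2.11). □

## 3. Main Results

We now prove the weak-to-strong principle.

**Theorem 3.1.** *Fix $\beta_1,\dots,\beta_T>0$ and a scheme (2.1) with nonnegative weights, and let $\Theta$ be its symbol. The following statements are equivalent.*

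*(i) For all admissible data, every orbit satisfies $g_n\to0$.*

*(ii) For all admissible data, every orbit satisfies $\sum\|g_n\|^2<\infty$, and $x_n$ and all $y_n^a$ converge weakly to one point of $\Omega$.*

*(iii) For all admissible data, all Lipschitz strongly monotone $F$ and all $\{\alpha_n\}$ satisfying (1.4), every viscosity orbit converges strongly: $x_n$ and all $y_n^a$ tend to the solution $q$ of (1.1), and $u_n\to0$.*

*(iv) No admissible data have a stalled orbit.*

*(v) For every $\sigma>0$ there are $\delta_0>0$ and finitely many $c_e\ge0$ such that $L=\operatorname{diag}(w)+\sum c_e\Delta_e$ satisfies*
$$\operatorname{Re}\big(L(\Theta+\sigma I)\big)\succeq\delta_0I\qquad\text{for all }\omega\ne0. \tag{3.1}$$

*Suppose in addition that the $a$th column of $V$ vanishes whenever $w_a=0$, as it does if all weights are positive. Then it suffices to verify (i) or (iv) in finite-dimensional spaces.*

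*Proof.* Clearly (ii) implies (i), and (i) implies (iv).

To see that (iii) implies (iv), suppose that a stalled orbit has $x_{n+N}=x_n$. Take $Fx=x-x_0$. Put $\alpha_n=1/(n+2)$ if $N$ divides $n$, and $\alpha_n=0$ otherwise. Then $\alpha_nFx_n=0$ for all $n$, so the orbit is also a viscosity orbit. By (iii), $g_n\to0$, a contradiction.

It remains to show that (iv) implies (v), and that (v) implies (ii) and (iii). Given $\sigma>0$, we write
$$s_n^a=y_n^a-(\beta_{t(a)}+\sigma)g_n^a.$$
If each $G_t$ has constant $\beta_t+\sigma$ and $p\in\Omega$, then for all times $n,j$ and all $a\sim b$,
$$\langle g_n^a,s_n^a-p\rangle\ge0,\qquad \langle g_n^a-g_j^b,s_n^a-s_j^b\rangle\ge0. \tag{3.2}$$
Conversely, by Lemma 2.1, any solution of the linear equations in (2.1) that satisfies (3.2) with $p=0$ is an orbit for some admissible data.

*Step 1. (iv) implies (v).* Fix $\sigma>0$. We prove (3.1) with $2\sigma$ in place of $\sigma$. In this step, $Q_a$, $Q_e$ and $Q$ refer to the symbol $\Theta+\sigma I$, and complex Hilbert spaces are regarded as real ones.

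This symbol has no cycle. Otherwise, take the direct sum of the solutions (2.5) over the members of a cycle. It is periodic and finite-dimensional, has constant $\|g_n\|>0$, and satisfies (3.2) with $p=0$. So it is a stalled orbit.

Consider the convex cone generated by $Q+\sigma\operatorname{diag}(w)$ and all the functions $Q_e+\sigma\Delta_e$, in the space of continuous Hermitian matrix functions on $\mathbb T$. Suppose that it contains an everywhere positive definite function. After a small perturbation, the coefficient of the first generator is positive, and dividing by it gives the required inequality.

Suppose instead that it contains no such function. The Hahn–Banach and Riesz theorems give a positive semidefinite matrix measure $\mu\ne0$ with
$$(Q+\sigma\operatorname{diag}(w))[\mu]\le0,\qquad (Q_e+\sigma\Delta_e)[\mu]\le0\quad\text{for all }e.$$
By Lemma 2.3, $Q[\mu]\ge0$. Call $a$ *null* if $\mu_{aa}=0$. It follows that every call with $w_a>0$ is null, and so $w^{\mathsf T}X=0$ almost everywhere.

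We construct a stalled orbit from $\mu$. In $L^2(\nu;\mathbb C^m)$, let the components of $g_n$ and $u_n$ be the rows of
$$\zeta^nX^{1/2}\qquad\text{and}\qquad\zeta^n(\zeta I-U)^{-1}VX^{1/2},$$
and let $x_n=0$. This solves the linear equations. By (2.6),
$$\langle g_{n+k}^a-g_n^b,s_{n+k}^a-s_n^b\rangle=-Q_e[\mu]\ge\sigma\|g_{n+k}^a-g_n^b\|^2. \tag{3.3}$$

Add one real coordinate, carrying the following constant solution: $x=\eta^{-2}$, $g^a=0$ for null $a$, $g^a=\eta$ for all other $a$, and $u=(I-U)^{-1}Vg$. In this coordinate, $s^a=\eta^{-2}+O(\eta)$.

The left side of (3.3) changes only if exactly one of $a,b$ is null. In that case it changes by $O(\eta^2)$, while the original right side is a positive number independent of $n$ and $k$. Moreover, $\langle g_n^a,s_n^a\rangle$ is now $0$ for null $a$, and $\eta^{-1}+O(1)$ otherwise. For small $\eta>0$, (3.2) therefore holds with $p=0$. This gives a stalled orbit, contrary to (iv).

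Under the additional assumption on $V$, this orbit has $u_n=0$. Repeating its values at time $0$ gives a constant stalled orbit in a finite-dimensional space. So Step 1 then uses (iv) only in finite dimensions, which gives the last assertion of the theorem.

*Step 2. A Lyapunov function.* Assume (v). Given admissible data, choose $\sigma>0$ such that (3.2) holds, and take $L$ from (3.1).

The matrix $L(\omega)$ is positive definite on all of $\mathbb T$. Indeed, $L\xi=0$ gives $\operatorname{diag}(w)\xi=0$, and $\zeta^k\xi_a=\xi_b$ whenever $c_e>0$. By (2.6), the continuous extension of the form in (3.1) then vanishes at $\xi$, so $\xi=0$.

Let $K\ge1$ bound all the lags $k$ occurring in $L$. For $p\in\Omega$ and $n\ge K$, put
$$D_n=\sum_aw_a\langle g_n^a,s_n^a-p\rangle+\sum_ec_e\langle g_n^a-g_{n-k}^b,s_n^a-s_{n-k}^b\rangle,$$
$$\Xi_n=\big(u_n,\ (g_j,\,s_j-\mathbf 1x_n)_{n-K\le j<n}\big).$$

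For the moment, regard the $g_n$ as free inputs to the linear equations in (2.1). Then $\Xi_{n+1}=\mathcal A\Xi_n+\mathcal Bg_n$ for real matrices $\mathcal A$ and $\mathcal B$. The spectral radius of $\mathcal A$ is less than $1$, since $\Xi_n\to0$ when the inputs vanish. Also,
$$D_n+\tfrac12\|x_{n+1}-p\|^2-\tfrac12\|x_n-p\|^2=\phi(\Xi_n,g_n) \tag{3.4}$$
for a quadratic form $\phi$ with scalar coefficients, because the terms $\langle w\cdot g_n,x_n-p\rangle$ cancel.

Evaluate (3.4) on (2.5) with $p=0$. There $|x_n|$ is constant, so
$$\phi=-\xi^*\operatorname{Re}(L(\Theta+\sigma I))\xi\le-\delta_0|\xi|^2.$$
By Parseval's identity, $\sum\phi(\Xi_j,g_j)\le-\delta_0\sum\|g_j\|^2$ for square-summable inputs when the initial value of $\Xi$ is zero.

Following the construction of available storage in [20], define
$$\Psi(\Xi)=\sup_{g\in\ell^2}\sum_{j\ge0}\Big[\phi(\Xi_j,g_j)+\delta\big(\|\Xi_j\|^2+\|g_j\|^2\big)\Big],$$
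where the recursion $\Xi_{j+1}=\mathcal A\Xi_j+\mathcal Bg_j$ starts at $\Xi_0=\Xi$. For small $\delta>0$, the sum is a bounded quadratic form in $(\Xi,g)$ that is uniformly negative definite in $g$. Hence $\Psi$ is a bounded quadratic form. Fixing the first input gives
$$\Psi(\mathcal A\Xi+\mathcal Bg)+\phi(\Xi,g)+\delta(\|\Xi\|^2+\|g\|^2)\le\Psi(\Xi). \tag{3.5}$$

*Step 3. Positivity.* Take an orbit or a viscosity orbit, and put
$$\mathcal E_n=\tfrac12\|x_n-p\|^2+\Psi(\Xi_n).$$
We claim that, for $n\ge K$,
$$M^{-1}\big(\|x_n-p\|^2+\|\Xi_n\|^2\big)\le\mathcal E_n\le M\big(\|x_n-p\|^2+\|\Xi_n\|^2\big). \tag{3.6}$$
Since $\Psi$ is bounded, it suffices to show that $\mathcal E_n\ge\delta\|\Xi_n\|^2$.

Keep $x_n$, $u_n$ and the true values before time $n$. Continue by the unperturbed linear equations, with summable inputs $g_j$, $j\ge n$, to be chosen. The continued $s_j$ are bounded. By (3.4) and the definition of $\Psi$,
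$$\mathcal E_n\ge\delta\|\Xi_n\|^2+\sum_{j\ge n}D_j=\delta\|\Xi_n\|^2+\sum_v\langle(\mathcal Lg)_v,s_v-p\rangle.$$
Here $v$ runs over the pairs $(a,j)$ with $j\ge n-K$. The matrix $\mathcal L$ is symmetric and banded. It has nonpositive off-diagonal entries and nonnegative row sums, and it links only calls of the same mapping.

Split the indices into past ($-$, for $j<n$) and future ($+$, for $j\ge n$). The block $\mathcal L_{++}$ is a compression of the convolution operator with symbol $L$, so it is uniformly positive definite. Thus it is a positive multiple of $I-\Pi$, where $\Pi$ is banded, entrywise nonnegative, and of norm less than $1$. By the Neumann series, the entries of $\mathcal L_{++}^{-1}$ are nonnegative and decay exponentially away from the diagonal.

Choose $g_+=-\mathcal L_{++}^{-1}\mathcal L_{+-}g_-$. Then $(\mathcal Lg)_+=0$ and $(\mathcal Lg)_-=\mathcal Sg_-$, where
$$\mathcal S=\mathcal L_{--}-\mathcal L_{-+}\mathcal L_{++}^{-1}\mathcal L_{+-}.$$
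As in the Kron reduction of networks [21], $\mathcal S$ is symmetric, has nonpositive off-diagonal entries, and links only calls of the same mapping. Its row sums satisfy
$$\mathcal S\mathbf 1=(\mathcal L\mathbf 1)_--\mathcal L_{-+}\mathcal L_{++}^{-1}(\mathcal L\mathbf 1)_+\ge0 .$$
Therefore, with $v$ running over past indices and $\{v,v'\}$ over pairs of distinct past indices,
$$\sum_{j\ge n}D_j=\sum_v(\mathcal S\mathbf 1)_v\langle g_v,s_v-p\rangle+\sum_{\{v,v'\}}|\mathcal S_{vv'}|\,\langle g_v-g_{v'},s_v-s_{v'}\rangle .$$
Only true values of the mappings occur on the right, so it is nonnegative by (3.2). This proves (3.6).

*Step 4. Convergence.* Return to the true sequence, and put
$$b_n^2=\|\Xi_n\|^2+\|g_n\|^2,\qquad h_n=\alpha_n(Fx_n+\varepsilon_n''),\qquad \hat\varepsilon_n=\|\varepsilon_n\|+\|\varepsilon_n'\|+\|h_n\|.$$
Along (2.2), the recursion for $\Xi_n$ has an error $O(\hat\varepsilon_n)$. The right side of (3.4) acquires the terms $-\langle h_n,x_n-p\rangle+O(\hat\varepsilon_nb_n+\hat\varepsilon_n^2)$. Since $D_n\ge0$, (3.5) and Young's inequality give
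$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac\delta2b_n^2-\langle h_n,x_n-p\rangle+M\hat\varepsilon_n^2. \tag{3.7}$$
The constants here depend only on the scheme, the $\beta_t$, $\sigma$ and $L$.

For an orbit of (2.1), the last two terms vanish. So $\sum b_n^2<\infty$ and $\mathcal E_n$ converges, and hence $\|x_n-p\|$ converges for each $p\in\Omega$. Also $y_n^a-x_n\to0$, so $G_tx_n\to0$ for each $t$. Lemma 2.2 gives (ii).

For a viscosity orbit, take $p=q$, and let $\kappa>0$ be the strong monotonicity constant of $F$. By (2.3),
$$\hat\varepsilon_n\le M\alpha_n(1+\|x_n-q\|+b_n)$$
and
$$\begin{aligned}-\langle h_n,x_n-q\rangle\le{}&-\kappa\alpha_n\|x_n-q\|^2+\alpha_n\langle Fq,q-x_n\rangle\\&+M\alpha_nb_n\|x_n-q\|+M\alpha_n^2(1+\|x_n-q\|^2).\end{aligned}$$
Insert these bounds in (3.7), and use Young's inequality, (3.6) and $\alpha_n\to0$. We find $c>0$ such that, for large $n$,
$$\mathcal E_{n+1}\le(1-c\alpha_n)\mathcal E_n+\alpha_n\langle Fq,q-x_n\rangle-\tfrac\delta4b_n^2+M\alpha_n^2. \tag{3.8}$$
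By (3.6), $\langle Fq,q-x_n\rangle\le\frac c2\mathcal E_n+M$. It follows by induction that $\{\mathcal E_n\}$ is bounded, and so is $\{x_n\}$.

Let $\eta>0$. There is $\eta'>0$ such that $\langle Fq,q-x_n\rangle\le\eta$ for all large $n$ with $b_n<\eta'$. Otherwise, some subsequence has $b_n\to0$, $x_n\rightharpoonup\bar p$ and $\langle Fq,q-\bar p\rangle\ge\eta$. Along it $G_tx_n\to0$ for each $t$, so $\bar p\in\Omega$, which contradicts (1.1).

For large $n$ with $b_n\ge\eta'$, the two middle terms of (3.8) have a nonpositive sum. Thus, for all large $n$,
$$\mathcal E_{n+1}\le(1-c\alpha_n)\mathcal E_n+2\eta\alpha_n .$$
As $\sum\alpha_n=\infty$, we get $\limsup\mathcal E_n\le2\eta/c$. Hence $\mathcal E_n\to0$. By (3.6), $x_n\to q$ and $\Xi_n\to0$. So $u_n\to0$, $g_n\to0$ and $y_n^a\to q$, which is (iii). □

Although statement (i) concerns exact orbits of one fixed scheme, it also yields stability under changes of the coefficients.

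**Corollary 3.2.** *Let a scheme with nonnegative weights satisfy (i), and fix $\sigma>0$. There is $\eta>0$ such that, for admissible data with constants at least $\beta_t+\sigma$, the conclusions of (ii) and (iii) persist under either of the following modifications.*

*(a) At each step, $w,U,V,Y,Z$ are replaced by arbitrary coefficients within distance $\eta$, with $w_n\ge0$ and $Z_n$ strictly lower triangular.*

*(b) Each step starts from $(x_n,u_n)+\theta\big((x_n,u_n)-(x_{n-1},u_{n-1})\big)$, where $\theta$ is constant and $|\theta|\le\eta$.*

*Proof.* (a) Fix a small $\eta_1>0$, and take $\eta\le\eta_1$ so small that $(1+\eta_1)w_n\ge w$. Replace $\mathcal E_n$ by $\mathcal E_n+\frac{\eta_1}2\|x_n-p\|^2$. The bounds (3.6) still hold, since Step 3 uses only (3.2).

In the derivation of (3.7), the term $\langle h_n,x_n-p\rangle$ is multiplied by $1+\eta_1$. The only other new term involving $x_n-p$ is
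$$-\sum_a\big((1+\eta_1)w_{n,a}-w_a\big)\langle g_n^a,x_n-p\rangle .$$
By (3.2), $\langle g_n^a,x_n-p\rangle\ge\langle g_n^a,x_n-s_n^a\rangle$. So this term is at most $M\eta_1(b_n^2+\hat\varepsilon_n^2)$. All remaining changes obey the same bound. For small $\eta_1$, Step 4 applies with smaller $\delta$.

(b) Take $(x_n-\theta x_{n-1})/(1-\theta)$ as the main variable and $(x_n-x_{n-1},u_n,u_{n-1})$ as the memory. This gives a scheme with weights $w/(1-\theta)$ whose coefficients are continuous in $\theta$. It satisfies (i) at $\theta=0$, so (a) applies. □

## 4. Applications

We return to variational inequalities and fixed points. Throughout this section, $B:H\to H$ is $\beta$-inverse-strongly monotone and $VI(C,B)\ne\emptyset$. The operator $A$, the contraction $f:C\to C$ and the number $\gamma$ are as in Section 1, and $F=A-\gamma fP_C$.

If $p,p'\in VI(C,B)$, then $\langle Bp-Bp',p-p'\rangle\le0$. So $B$ takes a single value $b$ on $VI(C,B)$. For $\lambda>0$, put
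$$G_1=B-b,\qquad G_2=I-P_C(\,\cdot-\lambda b). \tag{4.1}$$
These mappings are inverse-strongly monotone with constants $\beta$ and $1$. Their common zero set is $VI(C,B)$, and
$$P_C(y-\lambda By')=(I-G_2)(y-\lambda G_1y').$$
Thus projected steps fit the form (2.1). The unknown vector $b$ appears only in the analysis.

Our first application shows how a known convergence theorem is transferred without repeating its proof. Recall that a mapping is *$\nu$-averaged*, $0<\nu<1$, if it equals $(1-\nu)I+\nu N$ with $N$ nonexpansive. We use two known facts.

- A composition of $\nu_a$-averaged mappings is $\nu$-averaged, where $\frac\nu{1-\nu}=\sum_a\frac{\nu_a}{1-\nu_a}$. If the factors have a common fixed point, its fixed points are exactly their common fixed points [18].
- Let $W$ be $\nu$-averaged on a Euclidean space and have a fixed point. If $0\le\theta<1$ and $\frac\nu{1-\nu}\theta(1+\theta)<(1-\theta)^2$, then $z_{n+1}=W(z_n+\theta(z_n-z_{n-1}))$ converges to a fixed point of $W$; see [22, 23].

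**Theorem 4.1.** *Let $S:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}(S)\cap VI(C,B)\ne\emptyset$, and put $S_\kappa=(1-\kappa)I+\kappa S$. Suppose that $0<\kappa<1$, $0<\lambda<2\beta$, $0\le\theta<1$ and*
$$\theta(1+\theta)\Big(2+\frac\kappa{1-\kappa}+\frac\lambda{2\beta-\lambda}\Big)<(1-\theta)^2. \tag{4.2}$$
*Let $z_{-1},z_0\in C$, and define*
$$\begin{aligned}v_n&=z_n+\theta(z_n-z_{n-1}),\\ z_{n+1}&=P_C\big(\alpha_n\gamma f(z_n)+(I-\alpha_nA)S_\kappa P_C(v_n-\lambda Bv_n)\big).\end{aligned} \tag{4.3}$$
*If $\{\alpha_n\}$ satisfies (1.4), then $\{z_n\}$ converges strongly to the solution of (1.1).*

*Proof.* Use (4.1) together with $G_3=I-SP_C$ and $G_4=I-P_C$. The constants are $(\beta,1,\frac12,1)$, and the common zero set is $\Omega$. With $\alpha_n=0$, (4.3) reads $z_{n+1}=Wv_n$, where
$$W=(I-G_4)(I-\kappa G_3)(I-G_2)(I-\lambda G_1).$$
In the variables $x_n=(z_n-\theta z_{n-1})/(1-\theta)$ and $u_n=z_n-z_{n-1}$, this is a scheme with $U=\theta$ and positive weights $(\lambda,1,\kappa,1)/(1-\theta)$.

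Choose the bounds $\beta_t$ slightly below the four constants. Since (4.2) is strict, the two facts above give (i) for all admissible finite-dimensional data. By Theorem 3.1, (iii) holds.

The viscosity term in (4.3) is $-\alpha_n(Fx_n+O(\rho_n))$, inserted before the fourth call. So (4.3) is a viscosity orbit with parameters $\alpha_n/(1-\theta)$. Hence $x_n\to q$ and $u_n\to0$, and therefore $z_n\to q$. □

No condition on $\theta\|z_n-z_{n-1}\|/\alpha_n$ is needed. Taking $\theta=0$ gives (1.3) with a constant step and a relaxed $S$, without bounded variation of $\{\alpha_n\}$.

Our second application concerns Malitsky's reflected step [24], whose weak convergence for inverse-strongly monotone mappings was studied by Cevher and Vũ [25]. Statement (v) gives the exact range for its viscosity version.

**Theorem 4.2.** *Let $z_{-1},z_0\in C$, and define*
$$z_{n+1}=P_C\big(\alpha_n\gamma f(z_n)+(I-\alpha_nA)z_n-\lambda B(2z_n-z_{n-1})\big). \tag{4.4}$$
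*If $0<\lambda<2\beta/3$ and $\{\alpha_n\}$ satisfies (1.4), then $\{z_n\}$ converges strongly to the solution of (1.1) on $\Omega=VI(C,B)$. For each $\lambda\ge2\beta/3$, this conclusion fails for some data and some $\{\alpha_n\}$ satisfying (1.4).*

*Proof.* Use (4.1), with $x_n=z_n$ and $u_n=z_n-z_{n-1}$. Then (4.4) is a viscosity orbit of the scheme with
$$w=(\lambda,1),\qquad y_n^1=x_n+u_n,\qquad y_n^2=x_n-\lambda g_n^1,\qquad u_{n+1}=-w\cdot g_n.$$
Let $\Theta$ be its symbol for the constants $(\beta,1)$. Put $\tau=1-\cos\omega$ and
$$L=\operatorname{diag}(w)+\tfrac12\Delta_{(2,2,1)}=\operatorname{diag}(\lambda,1+\tau).$$

In (2.5), write $x_n=\zeta^nx$ and $a=\lambda\xi_1$. Then
$$\xi_2=(1-\zeta)x-a,\qquad -\Theta\xi=\big((2-\bar\zeta)x-\beta a/\lambda,\ \zeta x\big).$$
Consequently,
$$\xi^*\operatorname{Re}(L\Theta)\xi=\frac\beta\lambda|a|^2-\operatorname{Re}\big[\bar ax\,\tau(1+\tau-i\sin\omega)\big]+\tau(1+\tau)|x|^2 .$$
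We have $|1+\tau-i\sin\omega|^2=1+4\tau$ and $2\tau|x|^2=|w\cdot\xi|^2$. So the form is uniformly positive definite in $\xi$ provided that
$$\tau(1+4\tau)<\frac{4\beta}\lambda(1+\tau)\qquad(0\le\tau\le2).$$
This holds for $\lambda<2\beta/3$, because
$$6(1+\tau)-\tau(1+4\tau)=(2-\tau)(3+4\tau)\ge0.$$
Uniform positivity persists when both constants are lowered slightly. Since $L\succeq0$, statement (v) holds for the lowered bounds, and Theorem 3.1 gives strong convergence.

For $\lambda\ge2\beta/3$, take $H=C=\mathbb R$, $Bz=2z/(3\lambda)$, $A=I$, $\gamma=1$ and $f\equiv1$. Let $\alpha_n=1/(n+2)$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $B$ is $\beta$-inverse-strongly monotone, and $z_n=(-1)^n$ solves (4.4). □

*Remark 4.3.* With $L=\operatorname{diag}(w)$, the same computation at $\omega=\pi$ gives
$$\frac\beta\lambda|a|^2-4\operatorname{Re}(\bar ax)+2|x|^2,$$
which is indefinite for $\lambda>\beta/2$. So the edge terms in (v), which compare evaluations with each other rather than with a solution, cannot be omitted.

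*Remark 4.4.* We do not know whether (ii) implies (iii) when some weight $w_a$ is negative. Mappings that are merely monotone and Lipschitz are also outside the scope of Theorem 3.1.
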